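# A Sharp Factor of Two in Stochastic Control Problems with Exit Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the value of an exit-time control problem for a degenerate diffusion can depend on the probability space, when nothing is assumed about the dynamics at the boundary. We take a compact control set, coefficients that are $C^1$ in the state with bounded derivatives, and bounded continuous nonnegative rewards. The domain is convex, or bounded and $C^1$. At each initial time, and outside countably many Lipschitz hypersurfaces, every reference probability system yields at least half of the weak value. Vanishing viscosity yields at least half of it at every point. For Dirichlet problems of minimal-time type on a bounded domain, with bounded Lipschitz coefficients, every viscosity subsolution is at most twice every supersolution outside a set of the same kind. Planar examples with $C^\infty$ data show that none of these constants can be improved, even on an open set of initial data.

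## 1. Introduction

A stochastic control problem can be posed on any filtered probability space that carries a Brownian motion. Each such reference system $\nu$ gives a value $V_\nu$, and optimizing over $\nu$ gives the weak value $V$. For continuous rewards and a fixed horizon these values agree. An exit time, however, is a discontinuous function of the path, because a degenerate diffusion may touch the boundary without crossing it.

Gong and Houdré [12] obtain $V_\nu=V$ for a degenerate exit-time problem from optimal management. They add a small independent noise and pass to the limit. To control the limit, they assume that the mean exit time from distance $\varepsilon$ to the boundary is $o(\varepsilon)$. As Proposition 4.3 shows, that assumption cannot hold, although $V_\nu=V$ remains true in their model for a reason specific to it. This raises a general question. *With no condition on the dynamics at the boundary, how much of the value can be lost by fixing the reference system, or by adding a small noise?*

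The answer is one half. We maximize nonnegative rewards, and write $V^\varepsilon$ for the value with added noise of size $\varepsilon$. Under the regularity conditions of Assumption 3.1 we prove the following.

- At each initial time, $V/2\le V_\nu\le V$ for all $\nu$, outside countably many Lipschitz hypersurfaces. Also, $\liminf_{\varepsilon\to0}V^\varepsilon\ge V/2$ at every point (Theorem 4.1).
- For problems of minimal-time type (Assumption 3.6), every viscosity subsolution of the Hamilton–Jacobi–Bellman (HJB) Dirichlet problem is at most twice every supersolution, outside a set of the same kind. In this case $\limsup V^\varepsilon\le2\liminf V^\varepsilon$ at every point (Theorem 5.1).
- For each $\delta>0$ there is a $C^\infty$ problem on a bounded convex planar domain with the following property. On an open set of initial data $V=1$, while the strong value and $\limsup V^\varepsilon$ are at most $1/2+\delta$ (Theorem 6.1). In a half-space of $\mathbb R^6$, the same gap between the strong and weak values occurs with a control that enters only the drift, and affinely (Theorem 6.3).

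The lower bounds come from linearizing the flow. A small displacement of the initial point turns a touch into a crossing when the displacement lies in a certain random half-space. Averaging over directions recovers half of the reward. The examples make that half-space almost uniformly distributed, and arrange that an exact touch requires solving an equation with no strong solution.

Section 2 reviews earlier work, and Section 3 gives the setting and the tools. Sections 4 and 5 prove the bounds for the control problem and for the HJB equation. Section 6 proves that they are sharp.

## 2. A Short Survey of Earlier Work

For continuous rewards, the equivalence of the strong and weak formulations follows from approximation by step controls; see Krylov [13], Fleming and Soner [11], and El Karoui and Tan [9]. The difficulty caused by exit times is known as the tangency problem [14]. It is usually removed by a condition on the drift or diffusion at the boundary. Such conditions give continuity of the value function in [11, Section V.2] and [6]. They also give the strong comparison principles of Barles and Burdeau [1] and Barles and Rouy [4].

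For first-order equations, Barles and Perthame [2, 3] studied discontinuous values and identified the extremal viscosity solutions. Step 1 of the proof of Theorem 5.1 follows their approach. In deterministic problems, a displacement of the endpoint can be pulled back to the initial point. This fact is related to the uniqueness theory of Barron and Jensen [5]. For diffusions the pulled-back displacement is random, which is the origin of our constant. Ley [15] gave a different example of nonuniqueness, for deterministic problems with reflection.

Yong and Zhang [19] showed that open-loop and closed-loop values can differ in a path-dependent problem. We borrow their idea of rewarding an exact solution of an equation without strong solutions. The equations we use are versions of Tanaka's equation and of Tsirelson's [18], the latter in the circular form of Émery and Schachermayer [10]. Cox and Robinson [7] met such an equation in a Markovian exit-time problem, and proved that the strong and weak values nevertheless agree there.

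We know of no earlier universal bound on the size of the gap. Nor do we know of an earlier example with smooth Markovian data in which the strong and weak values differ on an open set.

## 3. Setting and Preliminary Results

### 3.1 The Control Problem

Fix $T>0$, a compact metric space $\mathscr U$, and a nonempty open set $\mathscr O\subsetneq\mathbb R^d$. A *reference system* on $[s,T]$ is a five-tuple $\nu=(\Omega,\mathscr F,(\mathscr F_t),\mathbb P,W)$. The filtration satisfies the usual conditions, and $W$ is an $m$-dimensional $(\mathscr F_t)$-Brownian motion with $W_s=0$. We write $\nu_0$ for a system whose filtration is the augmented filtration $(\mathscr F^W_t)$ of $W$.

A control on $\nu$ is a progressively measurable $\mathscr U$-valued process $U$. The state $X=X^{x,U}$ solves
$$dX_t=b(t,X_t,U_t)\,dt+\sigma(t,X_t,U_t)\,dW_t,\qquad X_s=x. \tag{3.1}$$
With $\tau:=\inf\{t\ge s:X_t\notin\mathscr O\}\wedge T$, set
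$$J(s,x;U):=\mathbb E\Big(\int_s^\tau f(t,X_t,U_t)\,dt+g(\tau,X_\tau)\Big),\qquad V_\nu:=\sup_{U\text{ on }\nu}J,\qquad V:=\sup_\nu V_\nu .$$
We call $V_{\nu_0}$ the *strong value* and $V$ the *weak value*.

The perturbed state $X^\varepsilon$ solves (3.1) with the extra term $\varepsilon\,dB_t$, where $(W,B)$ is an $(m+d)$-dimensional $(\mathscr F_t)$-Brownian motion. Its value, taken over all such systems and all controls on them, is $V^\varepsilon$.

**Assumption 3.1.**

(i) The functions $b$ and $\sigma$ are continuous on $[0,T]\times\mathbb R^d\times\mathscr U$. The derivatives $D_xb$ and $D_x\sigma$ exist, and are bounded and jointly continuous.

(ii) The functions $f$ and $g$ are bounded, continuous and nonnegative.

(iii) There are a Borel field $n$ of unit vectors on $\partial\mathscr O$ and a nondecreasing function $\omega$, with $\omega(0+)=0$, such that
$$n(z)\cdot(y-z)\le|y-z|\,\omega(|y-z|),\qquad z\in\partial\mathscr O,\ y\in\overline{\mathscr O}. \tag{3.2}$$

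**Remark 3.2.** Condition (iii) holds for bounded $C^1$ domains and for convex domains. Nonnegativity in (ii) is a normalization: replacing $(f,g)$ by $(f+K,\ g+K(T-t)+K)$ adds the constant $K(T-s+1)$ to $J$.

### 3.2 Three Lemmas

The lemmas of this subsection are standard, and we record them in the form needed. Write $\|\cdot\|$ for the supremum norm on $[s,T]$. A *step control* takes finitely many values and is constant on each interval $[t_i,t_{i+1})$ of a deterministic partition. Let $V_{\rm step}$ be the supremum of $J$ over step controls on all systems.

**Lemma 3.3.** *(i) For every control $U$ and every $y$, there are step controls $U^k$ on the same system such that $U^k\to U$ in $dt\otimes d\mathbb P$-measure and $\mathbb E\|X^{y,U^k}-X^{y,U}\|^2\to0$.*

*(ii) $V_{\rm step}\le V_\nu$ for every $\nu$.*

**Proof:** For (i), see [13, Section 3.2]. For (ii), fix a partition $t_0<\dots<t_l$ and a finite set of control values. The reward of the deterministic control with successive values $a_0,\dots,a_{l-1}$ is a functional $Q_l(a_0,\dots,a_{l-1})$ of $W$. A step control earns this reward on the event that it takes these values. Define
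$$Q_i(a_0,\dots,a_{i-1}):=\max_{a_i}\mathbb E\big(Q_{i+1}(a_0,\dots,a_i)\,\big|\,\mathscr F^W_{t_i}\big).$$
The increments of $W$ after $t_i$ are independent of $\mathscr F_{t_i}$, so conditioning on $\mathscr F_{t_i}$ gives the same result. Backward induction shows that $J\le Q_0$ for all these step controls. Choosing maximizers gives a $W$-adapted control with $J=Q_0$, and the number $Q_0$ does not depend on the system. $\square$

Along $X=X^{x,U}$, let $Y$ solve
$$dY_t=D_xb\,Y_t\,dt+\sum_jD_x\sigma^j\,Y_t\,dW^j_t,\qquad Y_s=I,$$
where $\sigma^j$ are the columns of $\sigma$. The matrix $Y_t$ is invertible, and its inverse also solves a linear equation with bounded coefficients. Hence all moments of $\|Y\|$ and $\|Y^{-1}\|$ are bounded uniformly in $(\nu,U)$. When $B$ is present, put
$$\Gamma_t:=Y_t\int_s^tY_r^{-1}\,dB_r .$$

**Lemma 3.4.** *Fix $(s,x)$. As $y\to x$ and $\varepsilon\to0$, uniformly over systems and controls,*
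$$\mathbb E\|X^{y,U}-X-Y(y-x)\|^2=o(|y-x|^2),\qquad \mathbb E\|X^\varepsilon-X-\varepsilon\Gamma\|^2=o(\varepsilon^2).$$
*Moreover, $\mathbb E\|\Gamma\|^2$ is uniformly bounded.*

**Proof:** Let $D=X^{y,U}-X$, so that $\mathbb E\|D\|^4\le C|y-x|^4$. The remainder $D-Y(y-x)$ solves the linearized equation with zero initial value, and with forcing terms bounded by $M|D_t|$. Here $M$ is the supremum over $t$ and $u$ of the oscillation of $D_x(b,\sigma)(t,\cdot,u)$ on the segment $[X_t,X_t+D_t]$.

The variable $M$ is bounded. It tends to zero in probability, uniformly in $(\nu,U)$, because the derivatives are uniformly continuous on compact sets and $\|X\|$ has uniformly bounded moments. The Burkholder–Davis–Gundy, Gronwall and Cauchy–Schwarz inequalities bound the first expectation by $C(\mathbb EM^4)^{1/2}|y-x|^2$.

By Itô's formula, $\Gamma$ solves the linearized equation with forcing $dB$ and $\Gamma_s=0$. This gives its moment bound. The argument above then applies to $D=X^\varepsilon-X$. $\square$

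A set is *thin* if it is covered by countably many Lipschitz hypersurfaces (points, if $d=1$). A thin set has Hausdorff dimension at most $d-1$. We say that $y_k\to x$ *in the direction* $e$ if $y_k\ne x$, $y_k\to x$, and $(y_k-x)/|y_k-x|\to e$. The next lemma is the classical cone argument from the theory of contingents [17, Chapter IX].

**Lemma 3.5.** *Let $v:\mathscr O\to\mathbb R$ be any function. Let $E$ be the set of $x$ for which there are a unit vector $e$ and a number $q>v(x)$ such that $\liminf v(y_k)\ge q$ whenever $y_k\to x$ in the direction $e$. Then $E$ is thin.*

**Proof:** Given $x\in E$, choose a rational $q'\in(v(x),q)$. For some $\delta>0$ we have $v>q'$ on the cone
$$\Big\{y\in\mathscr O:\ 0<|y-x|<\delta,\ \Big|\frac{y-x}{|y-x|}-e\Big|<\delta\Big\}.$$
By shrinking the cone, we may take $\delta\in(0,1)$ rational and $e$ in a fixed countable dense set. Thus $E$ is a countable union of sets on which $(q',e,\delta)$ is constant and whose diameter is less than $\delta$.

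If $x,x'$ belong to one such set, neither lies in the cone of the other. Hence $|(x-x')\cdot e|\le(1-\delta^2/2)|x-x'|$, and the set lies in a Lipschitz graph over $e^\perp$. $\square$

### 3.3 The HJB Equation

The results on viscosity solutions concern problems in which an early exit is preferred. The choice $g(t)=T-t$ corresponds to minimizing $\mathbb E\tau$.

**Assumption 3.6.** The set $\mathscr O$ is bounded, $f=0$, and $g=g(t)$ is $C^1$ and nonincreasing, with $g(T)=0$. The coefficients $b,\sigma$ are bounded, and Lipschitz in $(t,x)$ uniformly in $u$.

Let $\mathcal H(t,x,p,M):=\sup_{u}\{b\cdot p+\frac12\operatorname{tr}(\sigma\sigma^TM)\}$, and consider
$$-v_t-\mathcal H(t,x,Dv,D^2v)=0\ \text{ in }(0,T)\times\mathscr O,\qquad v=g\ \text{ on }(0,T)\times\partial\mathscr O,\qquad v(T,\cdot)=0. \tag{3.3}$$
The lateral condition is understood in the viscosity sense [8, Section 7].

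**Definition 3.7.** A bounded upper semicontinuous function $v$ on $(0,T]\times\overline{\mathscr O}$, with $v(T,\cdot)\le0$, is a *subsolution* of (3.3) if the following holds. Whenever $\varphi$ is smooth and $v-\varphi$ has a local maximum relative to $(0,T)\times\overline{\mathscr O}$ at $(t,x)$, either
$$-\varphi_t-\mathcal H(t,x,D\varphi,D^2\varphi)\le0\quad\text{at }(t,x),$$
or $x\in\partial\mathscr O$ and $v(t,x)\le g(t)$. *Supersolutions* are defined with lower semicontinuity, minima, and reversed inequalities.

We use the following classical facts about controlled optimal stopping in the whole space. See [13, Chapter 3] and [9, Section 4] for the value, [16] for the equation, and [8] for the comparison method.

**Proposition 3.8.** *Let $b,\sigma$ be as in Assumptions 3.1 and 3.6, and let $\psi$ be bounded and Lipschitz on $[0,T]\times\mathbb R^d$. Put*
$$S[\psi](s,x):=\sup_{U,\theta}\mathbb E\,\psi(\theta,X_\theta),$$
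*where $\theta$ ranges over $[s,T]$-valued stopping times. Then $S[\psi]$ is the same on every reference system. It is a continuous viscosity solution of*
$$\min\{-v_t-\mathcal H,\ v-\psi\}=0\ \text{ in }(0,T)\times\mathbb R^d,\qquad v(T,\cdot)=\psi(T,\cdot).$$
*It lies above every bounded upper semicontinuous subsolution of this problem, and below every bounded lower semicontinuous supersolution.*

## 4. Dependence on the Reference System

### 4.1 The Factor of Two

**Theorem 4.1.** *Let Assumption 3.1 hold, and let $s\in[0,T)$.*

*(i) There is a thin set $N_s$ such that, for all $x\in\mathscr O\setminus N_s$ and all systems $\nu$,*
$$\tfrac12V(s,x)\le V_\nu(s,x)\le V(s,x).$$

*(ii) For every $x\in\mathscr O$, $\ \liminf_{\varepsilon\to0}V^\varepsilon(s,x)\ge\frac12V(s,x)$.*

**Proof: Step 1.** Fix $x\in\mathscr O$ and a control $U$ on some system, with state $X$ and exit time $\tau$. Let $(X^k,U^k)$ be perturbed states and controls on the same space, with exit times $\tau_k$ and expected rewards $J_k$. Suppose that $U^k\to U$ in measure. Suppose also that, for positive numbers $r_k\to0$ and a continuous process $\Delta$,
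$$\|(X^k-X)/r_k-\Delta\|\to0\quad\text{in probability}.$$
We claim that
$$\liminf_kJ_k\ge\Phi(\Delta):=\mathbb E\Big(\int_s^\tau f\,dt+g(\tau,X_\tau)\big(\mathbf 1_{\{\tau=T\}}+\mathbf 1_{\{\tau<T,\ n(X_\tau)\cdot\Delta_\tau>0\}}\big)\Big). \tag{4.1}$$

By passing to subsequences, we may assume that both convergences hold almost everywhere. For $t<\tau$, the path of $X$ on $[s,t]$ is a compact subset of $\mathscr O$. Hence $\liminf\tau_k\ge\tau$, and $\tau_k\to T$ on $\{\tau=T\}$.

On $\{\tau<T,\ n(X_\tau)\cdot\Delta_\tau>0\}$, the point $y=X^k_\tau$ violates (3.2) with $z=X_\tau$ for large $k$. So $\tau_k\le\tau$ eventually, and again $\tau_k\to\tau$. Since $f$ and $g$ are continuous and nonnegative, Fatou's lemma gives (4.1).

**Step 2.** Let $y_k\to x$ in the direction $e$, and set $r_k=|y_k-x|$. By Lemma 3.3(i), there are step controls $U^k$, converging to $U$ in measure, with
$$\mathbb E\|X^{y_k,U^k}-X^{y_k,U}\|^2\le r_k^4.$$
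By Lemma 3.4, Step 1 applies to $X^k=X^{y_k,U^k}$ with $\Delta=Ye$. Therefore
$$\liminf_kV_{\rm step}(s,y_k)\ge\Phi(Ye). \tag{4.2}$$

On $\{\tau<T\}$ the vector $\xi:=Y_\tau^Tn(X_\tau)$ is nonzero, and $n(X_\tau)\cdot Y_\tau e=\xi\cdot e$. This number is positive for exactly half of the unit sphere. By Fubini's theorem, the average of $\Phi(Ye)$ over the sphere is
$$\mathbb E\Big(\int_s^\tau f\,dt+g(\tau,X_\tau)\big(\mathbf 1_{\{\tau=T\}}+\tfrac12\mathbf 1_{\{\tau<T\}}\big)\Big)\ge\tfrac12J(s,x;U). \tag{4.3}$$

Let $N_s:=\{x\in\mathscr O:V_{\rm step}(s,x)<V(s,x)/2\}$. For $x\in N_s$, choose $U$ with $J(s,x;U)/2>V_{\rm step}(s,x)$. By (4.3), some $e$ satisfies $\Phi(Ye)>V_{\rm step}(s,x)$. Thus (4.2) and Lemma 3.5 show that $N_s$ is thin. Lemma 3.3(ii) completes the proof of (i).

**Step 3.** Take the product of the given system with a Wiener space carrying $B$, and keep the control $U$. By Lemma 3.4, Step 1 applies to $X^\varepsilon$ with $\Delta=\Gamma$, along any sequence $\varepsilon\to0$.

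Condition on the first factor. On $\{\tau<T\}$, the variable $n(X_\tau)\cdot\Gamma_\tau$ is then centered Gaussian, with variance
$$\int_s^\tau|(Y_t^{-1})^T\xi|^2\,dt>0.$$
So $\Phi(\Gamma)$ equals the left side of (4.3). Taking the supremum over systems and controls proves (ii). $\square$

**Remark 4.2.** Nothing is lost in Step 2 if $\xi$ lies in a deterministic open half-space. For example, if $d=1$ and $\mathscr O$ is a half-line, then $Y>0$ and $n$ is constant. In that case $V_\nu(s,\cdot)=V(s,\cdot)$ outside a countable set.

### 4.2 The Management Model of Gong and Houdré

In [12] the state is $(P,Z,\Theta)$, the domain is $(R,\infty)\times(0,\infty)\times(-H,H)$ with $R>0$, and the control is $(\Xi,L,C)$. The process $\Theta$ is bounded and uncontrolled, and $P$ solves a controlled Lipschitz equation. The process $Z$ is a positive exponential martingale, whose bounded integrand is a continuous function of $\Theta$ and the control. One minimizes
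$$\mathbb E\Big(\int_s^\tau\kappa L_t^\gamma Z_t\,dt-P_\tau Z_\tau\Big),$$
and the effort $L=0$ is allowed.

**Proposition 4.3.** *Assume the coefficient conditions of [12, Assumption 3.3]. Then the exit-time condition [12, Assumption 3.4] fails. Nevertheless, at every interior point the value of the model is the same on all reference systems.*

**Proof:** Take a ball $B(x_0,r)$ inside the domain and tangent to $\{p=R\}$. Start at time $0$ from the point of the tangent radius at distance $\varepsilon<r$ from $\{p=R\}$. Apply Dynkin's formula to $(T-t)(r^2-|x-x_0|^2)$, up to the exit time from the ball capped at $T$. This gives $Tr\varepsilon\le C\,\mathbb E\tau$ for every control, so $\mathbb E\tau$ is not $o(\varepsilon)$.

For the second claim, extend the coefficients of $P$ to $p<R$ by their values at $R$. Given a control, set $L=0$ after $\tau$, which does not change the cost. Approximate it by step controls, so that $P^k\to P$ and $Z^k\to Z$ uniformly in time, in $L^2$ and almost surely. Since $Z^k$ is a martingale, the $k$th cost is at most
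$$\mathbb E\int_s^T\kappa(L^k_t)^\gamma Z^k_t\,dt-\mathbb E\big(P^k_{\tau_k}Z^k_T\big).$$
The first term converges to the original running cost.

If $P_\tau=R$, then $P^k_{\tau_k}\ge P_\tau$. If $P_\tau>R$, then $\tau$ is the capped exit time of $\Theta$, and $\tau_k=\tau$ for large $k$. By Fatou's lemma, the upper limit of the costs is at most the original cost. The proof of Lemma 3.3(ii), which applies to integrable costs, finishes the argument. $\square$

## 5. Comparison of Viscosity Solutions

For $\eta>0$, define the obstacles
$$\psi^\eta(t,x):=g(t)\Big(1-\frac{\operatorname{dist}(x,\mathscr O^c)}\eta\Big)^+,\qquad \psi_\eta(t,x):=g(t)\Big(1\wedge\frac{\operatorname{dist}(x,\mathscr O)}\eta\Big).$$
Set $\overline V:=\inf_\eta S[\psi^\eta]$ and $\underline V:=\sup_\eta S[\psi_\eta]$. Both are monotone limits as $\eta\downarrow0$. On any system, monotone convergence gives
$$\underline V(s,x)=\sup_{U,\theta}\mathbb E\big(g(\theta)\mathbf 1_{\{X_\theta\notin\overline{\mathscr O}\}}\big). \tag{5.1}$$
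Since $g$ is nonincreasing and $g(T)=0$, it follows that
$$0\le\underline V\le V_\nu\le V\le\overline V\le g. \tag{5.2}$$

The function $\overline V$ counts near misses of the boundary by a sequence of controls. We therefore need the argument of Theorem 4.1 uniformly along that sequence.

**Theorem 5.1.** *Let Assumptions 3.1 and 3.6 hold.*

*(i) $\overline V$ is a subsolution and $\underline V$ is a supersolution of (3.3). Every subsolution $v_1$ and every supersolution $v_2$ satisfy $v_1\le\overline V$ and $v_2\ge\underline V$ in $(0,T)\times\mathscr O$.*

*(ii) For each $s\in(0,T)$ there is a thin set $N_s'$ such that all subsolutions $v_1$ and supersolutions $v_2$ satisfy*
$$v_1(s,x)\le2\,v_2(s,x),\qquad x\in\mathscr O\setminus N'_s .$$

*(iii) At every point of $[0,T)\times\mathscr O$,*
$$\tfrac12\overline V\le\liminf_{\varepsilon\to0}V^\varepsilon\le\limsup_{\varepsilon\to0}V^\varepsilon\le\overline V.$$

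**Proof: Step 1.** We prove (i). For $\delta>0$, a positive maximum of $v_1-g-\delta(T-t)-\delta/t$ would contradict Definition 3.7. So would a negative minimum of $v_2+\delta(T-t)+\delta/t$. Thus $v_1\le g$ and $v_2\ge0$.

Let $\tilde v_1$ equal $v_1$ in $\mathscr O$ and $g$ in $\mathscr O^c$. It is upper semicontinuous, satisfies the subsolution inequality in $\mathscr O$, and equals $\psi^\eta$ in $\mathscr O^c$. Proposition 3.8 gives $\tilde v_1\le S[\psi^\eta]$.

Let $\tilde v_2$ equal $v_2\wedge g$ in $\overline{\mathscr O}$ and $g$ elsewhere. It is lower semicontinuous, and $\psi_\eta\le\tilde v_2\le g$. Suppose that $\varphi$ touches $\tilde v_2$ from below. If $\tilde v_2=g$ at the contact point, then $\varphi$ touches $g$ from below, and $-\varphi_t-\mathcal H\ge-g'\ge0$. Otherwise $\varphi$ touches $v_2$ from below at a point where $v_2<g$, and Definition 3.7 gives $-\varphi_t-\mathcal H\ge0$. Hence $\tilde v_2\ge S[\psi_\eta]$.

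Next, on a compact subset of $\mathscr O$ the obstacle $\psi^\eta$ vanishes for small $\eta$. There $S[\psi^\eta]$ is a subsolution of $-v_t-\mathcal H=0$. Where it is positive, this follows from the obstacle equation. Where it vanishes, a test function touching from above has a local minimum, which gives the inequality. By stability [8, Section 6] and $\overline V\le g$, the function $\overline V$ is a subsolution of (3.3).

Stability also makes $\underline V$ a supersolution of $-v_t-\mathcal H=0$ in the whole space. It equals $g$ outside $\overline{\mathscr O}$. At a boundary point where $\underline V<g$, a local minimum of $\underline V-\varphi$ relative to $\overline{\mathscr O}$ is therefore a local minimum in the whole space. This proves (i).

**Step 2.** Fix $s<T$ and $x\in\mathscr O$. Choose controls $U^k$ and stopping times $\theta_k$, with states $X^k$ and Jacobians $Y^k$, such that
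$$G_k:=\psi^{1/k}(\theta_k,X^k_{\theta_k})\quad\text{satisfies}\quad \mathbb EG_k\to\overline V(s,x).$$
Replacing $\theta_k$ by its minimum with the exit time of $X^k$ does not decrease $G_k$. We may thus assume $X^k_{\theta_k}\in\overline{\mathscr O}$.

Let $z_k$ be a measurably chosen nearest point of $\partial\mathscr O$ to $X^k_{\theta_k}$, and set $\xi_k:=(Y^k_{\theta_k})^Tn(z_k)$. Then $G_k\le g(\theta_k)$, and
$$|X^k_{\theta_k}-z_k|<\frac1k\ \text{ on }\{G_k>0\},\qquad \|(Y^k)^{-1}\|^{-1}\le|\xi_k|\le\|Y^k\|. \tag{5.3}$$
The laws of $(G_k,\xi_k)$ are therefore tight in $[0,g(0)]\times(\mathbb R^d\setminus\{0\})$. Along a subsequence they converge to the law of a pair $(G,\xi)$ with $\xi\ne0$ and $\mathbb EG=\overline V(s,x)$. Averaging over the sphere gives a unit vector $e$ with
$$\mathbb E\big(G\mathbf 1_{\{\xi\cdot e>0\}}\big)\ge\tfrac12\overline V(s,x). \tag{5.4}$$

Let $y_j\to x$ in the direction $e$, and put $r_j=|y_j-x|$. Choose $k=k(j)\ge r_j^{-2}$ in the subsequence, and let $D_j:=X^{y_j,U^k}_{\theta_k}-z_k$. By (5.3) and the uniformity in Lemma 3.4,
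$$\mathbf 1_{\{G_k>0\}}\,\big|D_j/r_j-Y^k_{\theta_k}e\big|\to0\quad\text{in probability}.$$
The variables $Y^k_{\theta_k}$ are bounded in probability. Hence (3.2) gives, for each $a>0$,
$$\mathbb P\big(G_k>0,\ \xi_k\cdot e>a,\ X^{y_j,U^k}_{\theta_k}\in\overline{\mathscr O}\big)\to0. \tag{5.5}$$
By (5.1), (5.5) and the portmanteau theorem,
$$\liminf_j\underline V(s,y_j)\ge\liminf_j\mathbb E\big(G_k\mathbf 1_{\{\xi_k\cdot e>a\}}\big)\ge\mathbb E\big(G\mathbf 1_{\{\xi\cdot e>a\}}\big).$$
Let $a\downarrow0$ and use (5.4). Lemma 3.5 then shows that
$$N'_s:=\{x\in\mathscr O:\underline V(s,x)<\overline V(s,x)/2\}$$
is thin. Together with (i), this proves (ii).

**Step 3.** Adjoin an independent $B$ to the system of Step 2, and use $U^k$ in the perturbed equation, with $k=k(\varepsilon)\ge\varepsilon^{-2}$. Put $Z_k:=n(z_k)\cdot\Gamma^k_{\theta_k}$. The argument for (5.5), with $\Gamma^k$ in place of $Y^ke$, gives
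$$\liminf_{\varepsilon\to0}V^\varepsilon(s,x)\ge\liminf_k\mathbb E\big(G_k\mathbf 1_{\{Z_k>a\}}\big),\qquad a>0. \tag{5.6}$$

Conditionally on the original system, $Z_k$ is centered Gaussian, with variance at least
$$(\theta_k-s)\,\|Y^k\|^{-2}\,\|(Y^k)^{-1}\|^{-2}.$$
On $\{G_k>0\}$ and for large $k$, we have $|X^k_{\theta_k}-x|\ge\operatorname{dist}(x,\partial\mathscr O)/2$. Therefore $\mathbb P(G_k>0,\ \theta_k-s\le\delta)\le C\delta$. It follows that
$$\lim_{a\downarrow0}\limsup_k\mathbb P(G_k>0,\ |Z_k|\le a)=0.$$
By conditional symmetry, the right side of (5.6) tends to $\overline V(s,x)/2$ as $a\downarrow0$.

Finally, take any control in the perturbed problem, with exit time $\tau^\varepsilon$. Let $X$ be the unperturbed state under the same control. Then
$$g(\tau^\varepsilon)=\psi^\eta(\tau^\varepsilon,X^\varepsilon_{\tau^\varepsilon})\le\psi^\eta(\tau^\varepsilon,X_{\tau^\varepsilon})+g(0)\|X^\varepsilon-X\|/\eta .$$
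Thus $V^\varepsilon\le S[\psi^\eta]+C\varepsilon/\eta$. Letting $\varepsilon\to0$ and then $\eta\to0$ completes the proof. $\square$

## 6. Sharpness of the Constant

In this section $T=6$, $m=1$ and $f=0$. We fix four smooth functions.

- The reward $g(t)$ is nonincreasing, equals $1$ on $[0,5]$, and vanishes at $6$.
- The function $c$ is $1$-periodic, positive off the integers, and vanishes to infinite order at the integers. It satisfies $\int_0^1c^2=1$.
- The function $\mu:\mathbb R\to[0,1]$ is supported in $[4,6]$, and equals $1$ exactly at $t=5$.
- The function $\phi:\mathbb R\to[0,1]$ vanishes exactly on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.

We also use a Gaussian estimate. If $N$ is standard normal, the laws of $N$ and $N+\pi/\lambda$ differ by at most $2/\lambda$ on every Borel set. The same then holds for the laws of $\pm e^{i\lambda N}Z$, for any complex random variable $Z$ independent of $N$. In particular,
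$$\mathbb P\big(\operatorname{Re}(e^{i\lambda N}Z)>0\big)\le\frac12+\frac1\lambda. \tag{6.1}$$

### 6.1 A Planar Example

**Theorem 6.1.** *For every $\delta>0$ there is a problem satisfying Assumptions 3.1 and 3.6, with $C^\infty$ data on a bounded convex $C^\infty$ domain in $\mathbb R^2$, such that for all $s\in[0,1)$ and $|x|<1/4$,*
$$V(s,x)=1,\qquad V_{\nu_0}(s,x)\le\tfrac12+\delta,\qquad\limsup_{\varepsilon\to0}V^\varepsilon(s,x)\le\tfrac12+\delta .$$
*The value $1$ is attained on a filtration generated by one Brownian motion. On the same set, $\overline V=1$ and $\underline V\le\frac12+\delta$.*

**Proof: Step 1.** Write $X=h+iy$. Choose $\mathscr O$ with
$$[-2,1)\times[-2,2]\subset\mathscr O\subset\{h<1\}.$$
The control is $(a,u)$, where $a$ lies in the closed unit disc and $u\in\{-1,1\}$. Let $\varrho$ be smooth and even, positive on $(-1,1)$, and zero elsewhere. With $\lambda=1/\delta$, the dynamics are
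$$
\begin{array}{ll}
t\in[0,1]:& dX=0,\\[2pt]
t\in[1,2]:& dX=\tfrac14c^2a\,dt,\\[2pt]
t\in[2,3]:& dX=i\lambda cX\,dW-\tfrac12\lambda^2c^2X\,dt,\\[2pt]
t\in[3,4]:& dy=c\,\varrho(y)\,u\,dW,\qquad dh=-c^2\phi(-uy)\,dt,\\[2pt]
t\in[4,6]:& dy=0,\qquad dh=\mu'(t)\,dt.
\end{array}
$$
The coefficients are $C^\infty$. A cutoff outside a neighborhood of $\overline{\mathscr O}$ makes them satisfy Assumption 3.6. It does not affect paths before their exit, so we ignore it.

Put $N_t:=\int_2^tc\,dW$. Then $X_3=e^{i\lambda N_3}X_2$, and $N_3$ is standard normal and independent of $\mathscr F_2$. Up to time $3$ we have $|X|<1/2$. Afterwards $|y|<1$ and $h>-3/2$, and $h$ is nonincreasing on $[3,4]$. The path therefore exits if and only if $h_4\ge0$, and in that case $\tau\le5$. Thus
$$J=\mathbb P(h_4\ge0). \tag{6.2}$$

**Step 2.** We show that $V=1$. Take $a=-4x$, so that $X_2=X_3=0$. On the filtration of a Brownian motion $\beta$, solve
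$$dy=c\,\varrho(y)\,d\beta\quad\text{on }[3,4] \tag{6.3}$$
with $y_3=0$. Set $u=\operatorname{sgn}y$ on $[3,4]$, where $\operatorname{sgn}0=1$, and set $u=1$ at other times. Then $W:=\int u\,d\beta$ is a Brownian motion, and $y$ is the corresponding state. Since $uy\ge0$, we get $h_4=0$ and $J=1$.

**Step 3.** Now take any control on $\nu_0$. Let $A:=\{h_4=h_3\}$, and let $\varsigma$ be the first time $t\ge3$ at which $y_t=0$. We claim that
$$\mathbb P(A\cap\{\varsigma<4\})=0. \tag{6.4}$$

The process $\beta:=\int_3^\cdot u\,dW$ is a Brownian motion independent of $\mathscr F_3$, and $y$ is the strong solution of (6.3) started from $y_3$. By the occupation times formula, $y_t\neq0$ for almost every $t\in[3,4]$. On $A$ we therefore have $u=\operatorname{sgn}y$ almost everywhere on $[3,4]$.

Define a Brownian motion $\widetilde W$ by $\widetilde W=W$ on $[s,3]$ and $d\widetilde W=\operatorname{sgn}(y)\,d\beta$ on $[3,4]$. By locality of the stochastic integral, $\widetilde W=W$ on $A$. Reflecting $\beta$ after $\varsigma$ preserves its joint law with $W|_{[s,3]}$. Since $\varrho$ is even, this reflection changes the sign of $y$ after $\varsigma$ and leaves $\widetilde W$ unchanged.

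Fix $t\in(3,4)$, and let $A_t:=A\cap\{\varsigma<t,\ y_t>0\}$. Because the system is $\nu_0$, there is a Borel set $\Lambda$ of paths on $[s,4]$ with $A_t=\{W\in\Lambda\}$ almost surely. The reflection gives
$$\mathbb P(A_t)\le\mathbb P(\widetilde W\in\Lambda,\ \varsigma<t,\ y_t>0)\le\tfrac12\mathbb P(\widetilde W\in\Lambda)=\tfrac12\mathbb P(A_t).$$
So $\mathbb P(A_t)=0$, and the same holds with $y_t<0$. Letting $t$ range over the rationals, we find that $y$ vanishes on $(\varsigma,4)$ almost surely on $A\cap\{\varsigma<4\}$. The zero set of $y$ is Lebesgue null, so (6.4) follows.

The event $\{h_3=0\}$ coincides almost surely with $\{X_2=0\}$, on which $\varsigma=3$. Hence (6.1), (6.2) and (6.4) give
$$J\le\mathbb P(h_3>0)+\mathbb P(A\cap\{h_3=0\})\le\tfrac12+\delta.$$
The statements about $\overline V$ and $\underline V$ now follow from (5.2).

**Step 4.** Take any control in the perturbed problem, and view $B=B^1+iB^2$ as complex. Then
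$$X^\varepsilon_3=e^{i\lambda N_3}\Big(X_2^\varepsilon+\varepsilon\int_2^3e^{-i\lambda N_t}\,dB_t\Big).$$
By Lévy's characterization, the expression in parentheses is independent of $N_3$. The laws of $\pm h_3^\varepsilon$ therefore differ by at most $2\delta$ on every Borel set.

Put $Z:=h^\varepsilon_3+\varepsilon(B^1_5-B^1_3)$. The added term is symmetric and independent of $h_3^\varepsilon$. Thus $\mathbb P(Z>0)\le\frac12+\delta$, and $Z/\varepsilon$ has a density bounded by $1$.

Uniformly in the control, $\|X^\varepsilon-X\|<1/4$ with probability tending to one. On that event, an exit requires $h^\varepsilon_t\ge1$ for some $t\in[4,6]$. For such $t$,
$$h^\varepsilon_t\le Z+\mu(t)+\varepsilon(B^1_t-B^1_5).$$
An exit therefore requires $Z/\varepsilon\ge-M_\varepsilon$, where
$$M_\varepsilon:=\max_{t\in[4,6]}\Big(\frac{\mu(t)-1}\varepsilon+B^1_t-B^1_5\Big).$$
The law of $M_\varepsilon$ does not depend on the control. Moreover $M_\varepsilon\to0$ almost surely, because $\mu=1$ only at $t=5$. For every $\eta>0$ we obtain $\limsup V^\varepsilon\le\frac12+\delta+\eta$. $\square$

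**Remark 6.2.** (i) *The exceptional hypersurfaces are needed.* Start the example at $s=3$ from $(0,y_0)$, with $|y_0|<1$. Step 2, with $y_3=y_0$, gives $V=1$. By (6.4), $V_{\nu_0}$ is at most the probability that the solution of (6.3) has no zero in $[3,4)$. This probability tends to $0$ as $y_0\to0$. So $N_3$ and $N_3'$ must contain a segment.

(ii) *For merely Lipschitz coefficients there is no universal constant.* Take $\mathscr O=\{h<1\}$. After the rotation, insert one unit of time during which $dh=-Kc^2|y|\,dt$ and $dy=0$, and delay the later stages and the reward accordingly. The weak value is still $1$. The strong value is at most
$$\sup_\vartheta\mathbb P\big(\cos(\lambda N+\vartheta)\ge K|\sin(\lambda N+\vartheta)|\big).$$
As $\lambda\to\infty$ this tends to $\pi^{-1}\arctan(1/K)$, which is arbitrarily small for large $K$.

### 6.2 An Example with Affine Drift Control

The gap does not depend on control of the diffusion, or on a lack of convexity in the control.

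**Theorem 6.3.** *For every $\delta>0$ there is a problem in a half-space of $\mathbb R^6$, with $C^\infty$ data satisfying Assumption 3.1, that has the following properties. The set $\mathscr U$ is convex, $b$ is affine in the control, and $\sigma$ does not depend on the control. On an open set of initial data, $V=1$ and $V_{\nu_0}\le\frac12+\delta$.*

**Proof: Step 1.** The state is $(h,\zeta,\alpha,w)\in\mathbb R\times\mathbb C\times\mathbb R^2\times\mathbb R$, and $\mathscr O=\{h<1\}$. The control $(a,u_1,u_2)$ ranges over the product of the closed unit balls of $\mathbb R^5$, $\mathbb C$ and $\mathbb C$. At all times $dw=dW$. The other coordinates are constant except as follows.

On $[1,2]$, $d(h,\zeta,\alpha)=\frac14c^2a\,dt$. On $[2,3]$, the variable $h+i\operatorname{Re}\zeta$ is rotated as in Theorem 6.1. On $[4,6]$, $dh=\mu'\,dt$. On $[3,4]$, with $\chi(t):=\int_3^tc^2$,
$$
\begin{aligned}
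d\zeta&=c^2(u_1+wu_2)\,dt,\\
d\alpha_1&=c^2\operatorname{Im}(\bar\zeta u_1)\,dt,\\
d\alpha_2&=c^2\big(\operatorname{Im}(\bar\zeta u_2)-\chi^2/4\big)\,dt,\\
dh&=-c^2\phi\big(|\alpha|^2+(|\zeta|^2-\chi^4/4)^2\big)\,dt.
\end{aligned}
$$
We take initial data with $s<1$ and $|(h,\zeta,\alpha)|<1/4$. As before, $J=\mathbb P(h_4\ge0)$, $h_4\le h_3$, and $\mathbb P(h_3>0)\le\frac12+\delta$.

On $A:=\{h_4=h_3\}$ we have $\alpha=0$ and $|\zeta|=\chi^2/2$ throughout $[3,4]$. Write $\zeta=\frac12\chi^2e^{i\vartheta}$ on $(3,4]$. The equations then give
$$\vartheta'=\operatorname{Im}(\bar\zeta\zeta')/|\zeta|^2=c^2w/\chi^2.$$
With $q:=1/\chi-1$, integration by parts yields
$$\vartheta_4=\vartheta_r+q(r)w_r+\int_r^4q\,dW,\qquad 3<r\le4. \tag{6.5}$$

**Step 2.** Let $\vartheta_4$ be uniform on $[0,2\pi)$ and independent of $W$, and define $\vartheta_r$ by (6.5). For each $r$, the variable $e^{i\vartheta_r}$ is independent of the whole path of $W$.

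For $t>3$, enlarge $\mathscr F_t^W$ by $e^{i\vartheta_{t\wedge4}}$. This gives a filtration, because the increments of $\vartheta$ are adapted to $W$. The process $W$ is a Brownian motion for its usual augmentation.

Steer $(h,\zeta,\alpha)$ to $0$ during $[1,2]$. On $(3,4]$, use $u_1=\chi e^{i\vartheta}$ and $u_2=\frac i2e^{i\vartheta}$. Then $\zeta=\frac12\chi^2e^{i\vartheta}$ and $\alpha=0$. Hence $h_4=0$ and $V=1$.

**Step 3.** It remains to show that $\mathbb P(A)=0$ for every control on $\nu_0$. By (6.5), there are $\mathscr F^W_r$-measurable variables $\xi_r$ of modulus one such that
$$E_r:=\xi_r\exp\Big(i\int_r^4q\,dW\Big)\quad\text{equals }2\zeta_4\text{ on }A.$$

Fix $r'\in(3,4)$. Let $F$ be bounded and measurable with respect to $\mathscr F^W_3$ and the increments of $W$ after $r'$. For $3<r<r'$, integrating out the increments on $[r,r']$ gives
$$|\mathbb E(FE_r)|\le\|F\|_\infty\exp\Big(-\frac12\int_r^{r'}q^2\Big).$$
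The right side tends to $0$ as $r\downarrow3$, since $q^2$ is not integrable at $3$.

As $r'$ varies, such variables $F$ are dense in $L^2(\mathscr F^W_T)$. Hence $E_r\to0$ weakly in that space, and
$$\mathbb P(A)=\mathbb E\big(\mathbf 1_A\,2\bar\zeta_4\,E_r\big)\to0 .$$
Therefore $J\le\mathbb P(h_3>0)\le\frac12+\delta$. $\square$
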